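# Online Auctions for Digital Goods with Few Winners: Tight Ratios and a log\* Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bar-Yossef, Hildrum and Wu [2] introduced incentive-compatible online auctions for digital goods, in which valuations from $[1,h]$ arrive in a worst-case order. We determine how well such auctions can compete with the standard offline benchmark $\mathcal F^{(m)}$, the revenue of the best fixed price with at least $m$ winners. For each fixed $m$, the optimal competitive ratio for expected revenue is $(m+o(1))\ln^{(m)}h$ as $h\to\infty$, where $\ln^{(m)}$ is the $m$-fold logarithm. For $m\ge\ln^*h$, it is $1+\Theta\big(1/\sqrt m+\ln^*h/(m-\ln^*h+1)\big)$. Thus a constant ratio requires $\Theta(\log^*h)$ winners; the best previous bound was $O(\log\log h)$. Our main auction does not know $h$. For every price $p\ge1$, its expected revenue is at least a $1-\epsilon$ fraction of the revenue of $p$, less the value of $\ln^*p+O(1/\epsilon)$ sales at $p$. Both terms are necessary. If a constant fraction of $\mathcal F^{(m)}$ must be earned with constant probability, rather than in expectation, we show that $\Theta(\log\log h)$ winners are necessary and sufficient.

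## 1 Introduction

A seller of a digital good has no inventory to manage, and only needs to find a good price. When buyers arrive one at a time and must be answered at once, the price has to be learned from the very buyers who are supposed to pay it. We ask how many sales this costs.

Bar-Yossef, Hildrum and Wu [2] formulated the problem for valuations in $[1,h]$. They gave an auction within a factor $O(\exp(\sqrt{\log\log h}))$ of the optimal fixed price revenue $\mathcal F$, provided that $\mathcal F\ge 9h$, and they left open whether the ratio must depend on $h$. Blum, Kumar, Rudra and Wu [4] obtained a constant fraction of $\mathcal F$ with an additive loss of $O(h\log\log h)$. Blum and Hartline [3] reduced the loss to a constant multiple of the highest bid. These results settle the question for markets whose revenue is large compared with every individual valuation. However, they promise nothing for a market with a million buyers at one dollar and a single buyer at ten million.

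The offline theory avoids this weakness by using the benchmark $\mathcal F^{(m)}$, the revenue of the best fixed price that sells at least $m$ copies [9]. The optimal offline ratio relative to $\mathcal F^{(2)}$ is about $2.42$, however widely the bids are spread [7]. Constant ratios are also possible online if the bidders arrive in random order [12, 8].

Much less is known for worst-case order. Koutsoupias and Pierrakos [12] observed that no constant ratio relative to $\mathcal F^{(2)}$ is possible. The strongest positive result we know of is the multi-scale learning theorem of Bubeck, Devanur, Huang and Niazadeh [6]. Applied to a geometric grid of prices, it earns a $1-\epsilon$ fraction of the revenue of each price $p$, less $O(\epsilon^{-1}\log(\epsilon^{-1}\log h))$ sales at $p$. This gives a constant ratio once $m$ is a large enough multiple of $\log\log h$.

We determine the optimal ratio $\rho_m(h)$ for expected revenue, for all $m\ge1$ and $h\ge2$. With $L=\ln^*h$ and absolute implied constants,

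$$
\rho_m(h)=\begin{cases}\Theta\big(m\ln^{(m)}h\big)&\text{if } m<L,\\[4pt] 1+\Theta\Big(\dfrac1{\sqrt m}+\dfrac{L}{m-L+1}\Big)&\text{if } m\ge L.\end{cases}
$$

For fixed $m$ we also find the leading constant: $\rho_2(h)\sim2\ln\ln h$, $\rho_3(h)\sim 3\ln\ln\ln h$, and so on. Each additional winner takes one more logarithm, and no fixed number of winners removes the dependence on $h$.

The main upper bound is a guarantee against all prices at once. For every $\epsilon\in(0,1]$ we give an auction that knows only that valuations are at least $1$. Whenever $k$ bidders have valuation at least $p\ge1$, its expected revenue is at least

$$p\,\big((1-\epsilon)(k-\ln^*p)-O(1/\epsilon)\big).$$

Both loss terms are tight, including the coefficient of $\ln^*p$.

The iterated logarithm has a simple source. Suppose the expected revenue so far is $W$, and the auction offers $W$ times a random multiplier with a very heavy tail. A bid of at least $p\gg W$ then yields expected revenue $p/\mathrm{polylog}(p/W)$. Each such bid therefore replaces the shortfall $p/W$ by roughly its logarithm, and lower bids cannot undo this progress. A descending sequence of bids shows that no auction makes progress essentially faster.

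This argument counts rare sales at high prices, and we prove that it has to. With $o(\log\log h)$ winners, every auction can be held to a vanishing fraction of $\mathcal F^{(m)}$ with probability tending to one. With $O(\epsilon^{-4}\log(1/\delta)\log\log h)$ winners, an auction that knows $h$ can earn $(1-\epsilon)\mathcal F^{(m)}$ with probability $1-\delta$.

Several of our tools come from earlier work. A single step of our first lower bound is essentially the averaging argument of [2, Theorem 4.1]. Equal-revenue distributions play a central role in [9, 7]. Fictitious bids were used in online auctions in [3], following the perturbation method of [11], and a Poisson number of fictitious examples is used in [10]. Defining a potential by a random continuation of the input goes back at least to [1]. The key inequality in Lemma 3.2 is a self-bounding property in the spirit of [5], and Lemma 4.1 uses multiplicative weights [14].

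Section 2 sets up the model. Section 3 treats expected revenue, giving first the lower bounds, then a simple auction, and then the main auction. Section 4 treats guarantees that hold with high probability.

## 2 Preliminaries

### 2.1 The Model

We use the model of [2]. Bidders $1,\dots,n$ arrive in order. Each wants one copy of the good and has a private valuation $v_i\in[1,h]$, where $h\ge2$. An auction is *incentive-compatible* if truthful bidding is a dominant strategy for every outcome of its coins. It is *bid-independent* if bidder $i$ faces a price $s_i\in[0,\infty]$ determined by the earlier bids and the coins, and buys at that price exactly when his bid is at least $s_i$.

**PROPOSITION 2.1** ([2]). *The incentive-compatible online auctions are exactly the bid-independent ones.*

From now on, "auction" means a randomized bid-independent online auction, and we identify bids with valuations. The sequence $\bar v$ may depend on the auction but not on its coins. We write $\mathrm{Rev}(\bar v)$ for the total payment and $R(\bar v)$ for its expectation.

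None of our auctions needs to know $n$. Our lower bounds hold even if $n$ and $h$ are known and the prices are arbitrarily correlated.

### 2.2 Competitive Analysis

Let $v_{(k)}$ be the $k$th highest valuation, with $v_{(k)}=0$ for $k>n$, and let

$$\mathcal F^{(m)}(\bar v)=\max_{k\ge m}k\,v_{(k)}.$$

An auction is *$c$-competitive* relative to a benchmark $\mathcal B$ if $R(\bar v)\ge \mathcal B(\bar v)/c$ for all $\bar v$. Let $\rho_m(h)$ be the infimum of the ratios achievable relative to $\mathcal F^{(m)}$ for valuations in $[1,h]$. The following observation appears in [8].

**LEMMA 2.1.** *Given finitely many auctions, the $i$th of which is $c_i$-competitive relative to $\mathcal B_i\ge0$, there is an auction that is $\big(\sum_i c_i\big)$-competitive relative to $\max_i\mathcal B_i$.*

*Proof.* Run the $i$th auction with probability proportional to $c_i$. ∎

For $x\ge1$, let $\ln^*x$ be the least $j\ge 0$ with $\ln^{(j)}x\le1$. Throughout,

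$$L=\ln^*h,\qquad \ell_0=h,\qquad \ell_{j+1}=\max\{1,\ln\ell_j\}.$$

Thus $\ell_j=\ln^{(j)}h>1$ for $j<L$, and $\ell_j=1$ for $j\ge L$. If $L\ge3$, then $\ell_{L-3}>e^e$. Implied constants are absolute unless we say otherwise.

### 2.3 Payment Curves

The *payment curve* of a random price $s$ is $r(v)=E[s\cdot\mathbf 1\{s\le v\}]$.

**LEMMA 2.2.** *Every payment curve satisfies $\int_0^\infty r(v)v^{-2}\,dv\le1$. Conversely, if $r:(0,\infty)\to[0,\infty)$ is nondecreasing and satisfies this inequality, then some random price has a payment curve that is everywhere at least $r$.*

*Proof.* The first claim follows from $\int_s^\infty s\,v^{-2}dv=1$ for $0<s<\infty$.

For the converse, let $\tilde r(v)=r(v+)\ge r(v)$. This function has the same integral as $r$, and integrability forces $\tilde r(0+)=0$. By Fubini's theorem, the measure $d\tilde r(p)/p$ has total mass $\int\tilde r(v)v^{-2}dv\le1$. Draw the price from this measure, placing the remaining mass at $\infty$. Its payment curve is $\tilde r$. ∎

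## 3 Expected Revenue

### 3.1 Lower Bounds

The hard sequences descend in rapidly shrinking steps.

**THEOREM 3.1.** *Suppose $m\ge1$ and $\ell_m\ge3$, and let $c\ge1$ solve $c+2\ln c+2=\ell_m$. For every auction there are valuations $h\ge v_1\ge\dots\ge v_m\ge1$ with*

$$R(\bar v)\le\Big(\frac1c+\frac2{c^2}\Big)v_m.$$

*Proof.* Put $w_0=0$, $w_1=c$, and $w_{j+1}=w_j+w_j^2e^{w_j}$ for $j\ge1$. Let $\varphi(w)=w+2\ln w+2$, so that $w\le\varphi(w)\le3w$ for $w\ge1$. For $j\ge1$,

$$\varphi(w_{j+1})\le6w_j^2e^{w_j}\le e^{\varphi(w_j)}.$$

Since $\varphi(w_1)=\ell_m$, it follows that $w_m\le\varphi(w_m)\le\ell_1=\ln h$.

Set $v_0=h$. Given $v_1,\dots,v_{i-1}$, let $r_i$ be the payment curve of $s_i$, and let $\Delta_i=w_{m-i+1}-w_{m-i}$. Choose $v_i\in[v_{i-1}e^{-\Delta_i},v_{i-1}]$ with $r_i(v_i)\le v_i/\Delta_i$. Such a point exists, because otherwise the integral of $r_i(v)v^{-2}$ over this interval would exceed $1$.

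By construction, $v_m\ge he^{-w_m}\ge1$ and $v_i\le v_me^{w_{m-i}}$. Using $w_{j+1}\ge2w_j$, we get

$$\frac{R(\bar v)}{v_m}\le\sum_{j=0}^{m-1}\frac{e^{w_j}}{w_{j+1}-w_j}=\frac1c+\sum_{j=1}^{m-1}\frac1{w_j^2}\le\frac1c+\frac2{c^2}.\qquad∎$$

**COROLLARY 3.1.** *For all $m\ge1$ and $h\ge2$:*

1. *If $\ell_m\ge3$, then $\rho_m(h)\ge m\cdot\max\{\ell_m/9,\ \ell_m-2\ln\ell_m-4\}$.*
2. *If $m\ge L-3$, then $\rho_m(h)\ge m/(m-L+6)$.*
3. *$\rho_m(h)\ge1+1/(4\sqrt m)$.*

*Proof.* The sequence of Theorem 3.1 has $\mathcal F^{(m)}=mv_m$. Part 1 follows from $c^2/(c+2)\ge\max\{c/3,c-2\}$ and $c\ge\max\{\ell_m/3,\ell_m-2\ln\ell_m-2\}$.

Part 3 is the standard equal-revenue argument. Draw $2m$ valuations independently and uniformly from $\{1,2\}$. Every auction earns at most $2m$ on average. If $X$ of the valuations equal $2$, then $\mathcal F^{(m)}\ge2m+(2X-2m)^+$. The mean of the right side is $2m+m\binom{2m}{m}4^{-m}\ge2m+\sqrt m/2$.

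If $L\le3$, Part 2 follows from Part 3. Otherwise, Theorem 3.1 gives $L-3$ valuations, the last and lowest of which we call $p$, on which the auction earns at most $3p$. Append $m-L+3$ copies of $p$. Then $R\le(m-L+6)p$, while $\mathcal F^{(m)}=mp$. ∎

### 3.2 Simple Bootstrapping Auction

The next auction uses its own expected revenue as a reference price. It matches Theorem 3.1 to leading order.

**THEOREM 3.2.** *For every $j\ge1$ there is an auction $S_j$, depending on $h$, that is $\big(\ell_j+O(\ln(2\ell_j))\big)$-competitive relative to $v_{(j)}$.*

*Proof.* Suppose first that $\ell_j\ge3$. Put $x_i=\ell_i\ell_{i+1}^2$ for $0\le i<j$. For $1\le i<j$, put

$$q_i=\frac{1+\ln x_{i-1}}{x_i}=\frac{1+\ell_i+2\ln\ell_i}{\ell_i\ell_{i+1}^2}\le\frac3{\ell_{i+1}^2}.$$

Since $\ell_i\ge e\,\ell_{i+1}$ for $i<j$, these numbers sum to at most $4/\ell_j^2$. Finally, put $q_j=1-4/\ell_j^2$ and $x_j=(1+\ln x_{j-1})/q_j=\ell_j+O(\ln\ell_j)$.

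Before each bid, let $W$ be the larger of $1$ and the expected revenue from the earlier bidders. This is a deterministic function of the earlier bids. With probability $q_i$, for $1\le i\le j$, the auction offers the price $WZ_i$. Here $Z_i$ has an atom of mass $1/(1+\ln x_{i-1})$ at $1$, and density $1/(z(1+\ln x_{i-1}))$ on $(1,x_{i-1}]$. With any remaining probability the price is $\infty$.

If $W\le p\le Wx_{i-1}$, then a bidder with valuation at least $p$ pays, in expectation, at least

$$q_i\cdot\frac{W+(p-W)}{1+\ln x_{i-1}}=\frac p{x_i}.$$

Take $p=v_{(j)}$, assuming $n\ge j$. We claim that after the $i$th bid of at least $p$, for $1\le i\le j$, the expected revenue is at least $p/x_i$. Just before that bid we have $W\ge p/x_{i-1}$, by induction if $i>1$ and because $x_0\ge h$ if $i=1$. If $W\le p$, the claim follows from the last display. If $W>p$, then $W>1$, so the expected revenue already equals $W>p/x_i$. The case $i=j$ gives the theorem.

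Now suppose $\ell_j<3$, so that any constant ratio suffices. If $\ell_1<3$, then $h<e^3$ and we offer the price $1$. Otherwise we use $S_i$ for the largest $i$ with $\ell_i\ge3$, which satisfies $i<j$ and $\ell_i<e^3$. ∎

### 3.3 Phantom Bids

To approach ratio $1$, an auction must both find the scale of a good price and locate that price accurately. One potential function will do both.

Fix $\epsilon\in(0,1]$, let $\sigma=\epsilon^{2/3}$, and define

$$a(z)=\begin{cases}\dfrac z\epsilon\Big(1+\dfrac12\ln\dfrac\sigma z\Big)^2&0<z\le\sigma,\\[6pt]\epsilon^{-1/2}z^{1/4}&z\ge\sigma,\end{cases}\qquad\qquad b(z)=z+a(z).$$

Both functions are continuous and increasing. Roughly, $a(z)$ is the number of sales at price $p$ that we may lose while the revenue doubles from $zp$. The next lemma says that this allowance covers the fluctuations of a Poisson process, and that its total over all doublings is small.

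**LEMMA 3.1.** *Let $N(z)$ count the points in $(0,z]$ of a Poisson process of rate $1$, and let $\lambda=E\sup_{z>0}N(z)/b(z)$.*

1. *There is an absolute constant $C_1$ with $1\le\lambda\le1+C_1\epsilon$.*
2. *If $z_1,\dots,z_J>0$ satisfy $z_{j+1}\ge2z_j$, then $\sum_ja(z_j)\le13/\epsilon+2\epsilon z_J$.*

*Proof.* The law of large numbers gives $\lambda\ge1$. For $z\le\sigma$, the ratio $N(z)/b(z)$ is at most the sum of $1/a(\xi)$ over the points $\xi\le\sigma$. This sum has mean

$$\int_0^\sigma\frac{dz}{a(z)}=\epsilon\int_0^\infty\frac{du}{(1+u/2)^2}=2\epsilon.$$

Cover $[\sigma,\infty)$ by the intervals $[y,2y]$ with $y=\sigma,2\sigma,4\sigma,\dots$. On such an interval, $N(z)/b(z)\le1+X_y$, where

$$X_y=\frac{(M_y-a(y))^+}{b(y)},\qquad M_y=\sup_{z\le2y}(N(z)-z).$$

Hence $\lambda\le1+2\epsilon+\sum_yEX_y$.

Let $\theta=\min\{1,y^{-1/2}\}$. Doob's inequality and $e^\theta-1-\theta\le\theta^2$ give

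$$\Pr[M_y>x]\le e^{2y\theta^2-\theta x}\le e^{2-\theta x}.$$

Therefore $EX_y\le e^{2-\theta a(y)}/(\theta\, b(y))$. For $y<1$ this yields

$$EX_y\le\frac{e^{2-a(y)}}{a(y)}\le\frac{2e^2}{a(y)^3}=2e^2\epsilon\,(\sigma/y)^{3/4},$$

and these terms sum to $O(\epsilon)$. For $y\ge1$, put $u=\epsilon^{-1/2}y^{-1/4}$. Since $b(y)\ge y$, we get $EX_y\le e^2\epsilon\,u^2e^{-u}$. The values of $u$ form a geometric progression with ratio $2^{-1/4}$, so these terms also sum to $O(\epsilon)$. This proves Part 1.

For Part 2, note that $a(z)\le2\epsilon^{-1/2}z^{1/4}$ for all $z$. Indeed, for $z=\sigma e^{-u}$ with $u\ge0$, this is the inequality $(1+u/2)^2\le2e^{3u/4}$. So the terms with $z_j\le\epsilon^{-2}$ sum to at most $(2/\epsilon)/(1-2^{-1/4})\le13/\epsilon$. Each remaining term is at most $\epsilon z_j$, and $\sum_jz_j\le2z_J$. ∎

Fix a *scale* $t>0$. The *phantom bids* $\Pi$ are a Poisson process on $(0,\infty)$ with intensity $t\,v^{-2}dv$. For a multiset $B$, let $B(p)$ be the number of its elements that are at least $p$. The process $(\Pi(p))_{p>0}$ has the same law as $(N(t/p))_{p>0}$, so every price earns $t$ from the phantom bids on average. Define

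$$\gamma(p)=\frac t{b(t/p)},\qquad f(B)=\sup_{p>0}\gamma(p)B(p),\qquad\Phi_t(B)=\frac1\lambda\,Ef(B+\Pi),$$

where $+$ denotes multiset union. Thus $f$ is the optimal fixed price revenue when a sale at $p$ is credited only $\gamma(p)\le p$.

**LEMMA 3.2.** *Let $B$ be a finite multiset of bids. Then $\Phi_t(B)$ is finite, and:*

1. *$\Phi_t(\emptyset)=t$.*
2. *For every $p>0$, writing $z=t/p$, we have $B(p)+z\le\lambda\,b(z)\,\Phi_t(B)/t$.*
3. *There is a random price whose payment curve is everywhere at least $r_B(v)=\Phi_t(B+v)-\Phi_t(B)$, and $r_B\ge0$.*

*Proof.* By the definition of $\lambda$, we have $Ef(\Pi)=\lambda t$. This gives Part 1, and it gives finiteness because $f(B+\Pi)\le f(B)+f(\Pi)$. Part 2 follows by taking expectations in $f(B+\Pi)\ge\gamma(p)(B(p)+\Pi(p))$.

Adding or raising a bid cannot decrease $f$, so $r_B$ is nonnegative and nondecreasing. It remains to check the integral condition of Lemma 2.2.

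The Mecke equation [13, Theorem 4.1] states that a Poisson process $\Pi$ with $\sigma$-finite intensity $\mu$ satisfies $E\sum_{v\in\Pi}G(v,\Pi)=\int E\,G(v,\Pi+v)\,\mu(dv)$ for every measurable $G\ge0$. In our case it gives

$$\lambda t\int_0^\infty\frac{r_B(v)}{v^2}\,dv=E\sum_{v\in\Pi}\big(f(B+\Pi)-f(B+\Pi-v)\big).$$

We claim that the sum is almost surely at most $f(\Pi)$. Take a finite $Q\subseteq\Pi$ and $\eta>0$. Choose a price $p$ that comes within $\eta$ of the supremum defining $f(B+\Pi)$. Using the same price in $f(B+\Pi-v)$ shows that the term for $v$ is at most $\eta+\gamma(p)\mathbf 1\{v\ge p\}$. So the terms for $v\in Q$ total at most

$$|Q|\eta+\gamma(p)\Pi(p)\le|Q|\eta+f(\Pi).$$

Letting $\eta\to0$ and then letting $Q$ increase to $\Pi$ proves the claim. Since $Ef(\Pi)=\lambda t$, the integral is at most $1$. ∎

### 3.4 Online Phantom Bids Auction

The auction $P_\epsilon$ offers the first bidder the price $1$ and sets an *account* $W=1$. It then proceeds in epochs.

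* At the start of an epoch, set $t=W$ and $B=\emptyset$.
* Offer each bidder the random price of Lemma 3.2(3), using fresh coins. After seeing his bid, add it to $B$ and set $W=\Phi_t(B)$.
* End the epoch as soon as $W\ge2t$.

The auction is bid-independent and does not use $h$. The account is a deterministic function of the bids and never decreases. Each bidder's expected payment is at least the increase he causes in $W$, so the final account is at most $R(\bar v)$.

**THEOREM 3.3.** *There is an absolute constant $C\ge1$ with the following property. Let $\bar v$ be any sequence in $[1,\infty)$, let $p\ge1$, and suppose that $k$ of the valuations are at least $p$. Then the expected revenue $R$ of $P_\epsilon$ satisfies*

$$k\le\ln^*p+(1+C\epsilon)\frac Rp+\frac C\epsilon.\tag{1}$$

*In particular, $P_{\epsilon/C}$ has $R\ge p\big((1-\epsilon)(k-\ln^*p)-C^2/\epsilon\big)$.*

*Proof.* Call a bid *high* if it is at least $p$. Let $t_1=1,t_2,\dots,t_J$ be the scales of the nonempty epochs, and let $t_{J+1}$ be the final account. Put $z_j=t_j/p$ and $y_j=z_j^{-1/4}$. Then $z_{j+1}\ge2z_j$ for $j<J$, and $z_J\le z_{J+1}\le R/p$. By Lemma 3.2, at every moment of epoch $j$,

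$$B(p)\le\lambda\,b(z_j)\,\frac W{t_j}-z_j.\tag{2}$$

Let $D=10(1+C_1)/\epsilon$. Call epoch $j$ *early* if $y_j^2>D$, and *late* otherwise. The early epochs come first.

*Early epochs.* Here $z_j<D^{-2}<\sigma\le1$ and $\ln y_j>1$. Hence

$$\lambda\,b(z_j)\le\lambda z_j\Big(1+\frac{(1+2\ln y_j)^2}\epsilon\Big)\le Dz_j\ln^2y_j<\frac{\ln^2y_j}{y_j^2}<\frac12.\tag{3}$$

Just before the last bid of the epoch we have $W<2t_j$, so (2) gives $B(p)=0$. Thus only the last bid of an early epoch can be high. If it is high, then (2) at the end of the epoch, together with (3), gives $1\le Dz_{j+1}\ln^2y_j$. That is,

$$y_{j+1}^4\le D\ln^2y_j.$$

If epoch $j+1$ is also early, then $D<y_{j+1}^2$, and therefore $y_{j+1}\le\ln y_j$.

The sequence $y_j$ is nonincreasing and $y_1\le p$. So if the early epochs contain $d\ge1$ high bids, the epoch $j$ containing the last of them satisfies $1<y_j\le\ln^{(d-1)}p$. It follows that $d\le\ln^*p$.

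*Late epochs.* Let $k_j$ be the number of high bids in epoch $j$. Apply (2) just before the last bid of the epoch, when $W\le\min\{2t_j,t_{j+1}\}$. Since $b(z)=z+a(z)$, we get

$$k_j\le1+\lambda(z_{j+1}-z_j)+(\lambda-1)z_j+2\lambda\,a(z_j).$$

We sum the four terms separately over the late epochs, using $\sum_{j\le J}z_j\le2R/p$.

* At most $1+\log_2(D^2/\epsilon)=O(1/\epsilon)$ late epochs have $z_j\le1/\epsilon$, and the others have $1\le\epsilon z_j$. So the first terms total $O(1/\epsilon+\epsilon R/p)$.
* The second terms telescope to at most $\lambda R/p\le(1+C_1\epsilon)R/p$.
* The third terms total at most $2C_1\epsilon R/p$.
* The fourth terms total $O(1/\epsilon+\epsilon R/p)$, by Lemma 3.1(2).

Adding the early epochs and the first bidder proves (1). The last assertion follows from (1), $R\ge0$ and $1/(1+\epsilon)\ge1-\epsilon$. ∎

Neither loss term can be avoided. Suppose an auction guarantees $R\ge p((1-\epsilon)k-\beta)$ for all sequences and prices in $[1,h]$, where $\beta\ge0$. Theorem 3.1 with $m=L-3$ gives $\beta\ge(1-\epsilon)L-6$, a bound that is trivial for $L\le3$. The random sequence in Corollary 3.1(3) gives $2m\ge(1-\epsilon)(2m+\sqrt m/2)-2\beta$. For $\epsilon\le1/16$, taking $m=\lceil(16\epsilon)^{-2}\rceil$ yields $\beta=\Omega(1/\epsilon)$.

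### 3.5 The Optimal Competitive Ratio

**THEOREM 3.4.** *Let $m\ge1$, $h\ge2$ and $L=\ln^*h$.*

1. *If $m<L$, then $\rho_m(h)=\Theta(m\ln^{(m)}h)$. For fixed $m$ and $h\to\infty$, $\rho_m(h)=(m+o(1))\ln^{(m)}h$.*
2. *If $m\ge L$, then $\rho_m(h)=1+\Theta\big(1/\sqrt m+L/(m-L+1)\big)$.*

*Proof.* We begin with an upper bound that holds for every $m$. Let $K=L+\lceil C\rceil$. Then

$$\mathcal F^{(m)}\le\max\Big\{m\,v_{(m)},\ \ K\,v_{(m+1)},\ \ \max_{k>K}k\,v_{(k)}\Big\}.$$

Use $S_m$ for the first benchmark and $S_{m+1}$ for the second. For $k>K$, inequality (1) shows that $P_1$ earns at least

$$\frac{(k-K)v_{(k)}}{1+C}\ge\frac{k\,v_{(k)}}{(1+C)(K+1)},$$

so $P_1$ is $O(L)$-competitive relative to the third. Moreover,

$$L\le m+1+\ln^*\ell_{m+1}\le3m\,\ell_{m+1},$$

and $\ell_{m+1}=O(\ln(2\ell_m))$. Lemma 2.1 and Theorem 3.2 now give

$$\rho_m(h)\le m\big(\ell_m+O(\ln^2(2\ell_m))\big).\tag{4}$$

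If $\ell_m\ge3$, Part 1 follows from (4) and Corollary 3.1(1). If $m<L$ and $\ell_m<3$, then $m\ge L-2$. In that case Corollary 3.1(2) gives $\rho_m(h)\ge m/5$, which again matches (4).

For Part 2, put $j=m-L+1$. If $j$ is at most a suitable absolute constant, (4) gives $\rho_m(h)=O(m)=O(L/j)$. Otherwise, run $P_\epsilon$ with $\epsilon=j^{-1/2}$. For $m\le k\le n$, inequality (1) with $p=v_{(k)}$ gives

$$\frac{k\,v_{(k)}}R\le\frac{(1+C/\sqrt j)\,k}{k-L-C\sqrt j}\le\frac{(1+C/\sqrt j)\,m}{j-1-C\sqrt j}\le\Big(1+\frac Lj\Big)\big(1+O(j^{-1/2})\big).$$

Thus $\rho_m(h)-1=O(L/j+j^{-1/2})$. If $j\ge m/2$, then $j^{-1/2}=O(m^{-1/2})$. If $j<m/2$, then $L>j$, so $j^{-1/2}\le L/j$. This proves the upper bound.

For the lower bound, Corollary 3.1(3) supplies the term $1/\sqrt m$. If $L\ge12$, Corollary 3.1(2) gives

$$\rho_m(h)-1\ge\frac{L-6}{j+5}\ge\frac L{12j}.$$

If $L\le11$, then $m\le11j$, so $L/j\le121/m$ is absorbed by the term $1/\sqrt m$. ∎

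Bubeck et al. [6] also consider the best price that sells to at least a $\delta$ fraction of the bidders. They show that a number of bidders proportional to $\log\log h$ suffices to approximate its revenue, whereas the corresponding offline sample complexity does not depend on $h$. We can now give the true dependence.

**COROLLARY 3.2.** *Fix $\epsilon,\delta\in(0,1)$. Let $n_0(h)$ be least such that, for every $n\ge n_0(h)$, some auction has $R\ge(1-\epsilon)\mathcal F^{(\lceil\delta n\rceil)}$ on all sequences of length $n$. Then $n_0(h)=\Theta(\ln^*h)$ as $h\to\infty$, with constants depending on $\epsilon$ and $\delta$.*

*Proof.* The upper bound follows from Theorem 3.4(2). For the lower bound, let $m=L-4$ and $n=\lfloor m/\delta\rfloor$, so that $\lceil\delta n\rceil=m$. Since $\ln^*\sqrt h\ge L-1$, the construction of Theorem 3.1 can be carried out inside $[\sqrt h,h]$. Append $n-m$ valuations equal to $1$. For large $h$, we then have $R\le3v_m+n\le4v_m<(1-\epsilon)mv_m$. ∎

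## 4 Revenue with High Probability

### 4.1 Lower Bound

To rule out even one good sale, the adversary maintains several candidate price ranges at once. It always bids in a range that the auction is neglecting.

**THEOREM 4.1.** *Let $m\ge1$ and $K\ge2$ be integers. For every auction there is a sequence of $4^m$ valuations in $[1,h]$ such that, with probability at least $1-1/K$,*

$$\mathrm{Rev}(\bar v)\le4^m\,h^{-1/(4K)^m}\,v_{(m)}.$$

*Proof.* We maintain disjoint intervals $I_1,\dots,I_m\subseteq(0,\ln h]$, listed from highest to lowest, and integer counters $c_1\le\dots\le c_m$. Each $I_j=(\alpha,\beta]$ satisfies three conditions.

* (a) Its length is $\ln h/(2^j(2K)^{c_j})$.
* (b) At least $c_j$ of the bids so far are at least $e^\beta$.
* (c) The expected number of sales so far at prices above $e^\alpha$ is at most $c_j/(mK)$.

Initially all counters are $0$, and the intervals fit because $\sum_j2^{-j}<1$.

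The bids so far determine the distribution of the next price $s$. Choose $j$ with $\Pr[\ln s\in I_j]\le1/m$. Divide $I_j$ into $K$ equal parts, and choose a part $I=(\alpha',\beta']$ with $\Pr[\ln s\in I]\le1/(mK)$. The next bid is $e^{\beta'}$.

Keep $I_1,\dots,I_{j-1}$ and their counters. Replace $I_j,\dots,I_m$ by disjoint subintervals of $I$, in descending order. Give each of them the counter $c_j+1$, where $c_j$ is the old value, and the length required by (a). They fit, because

$$\sum_{i\ge j}\frac{\ln h}{2^i(2K)^{c_j+1}}\le\frac{\ln h}{K\,2^j(2K)^{c_j}}=|I|.$$

The new bid lies below the retained intervals, so their conditions still hold. Each new interval inherits (b) and (c) from the old $I_j$. The new bid adds one to the count in (b). It adds at most $1/(mK)$ in (c), since a sale above $e^{\alpha'}$ requires $\ln s\in I$.

Stop when some counter reaches $m$. The counter vector increases lexicographically at every step, and there are only $\binom{2m}m\le4^m$ nondecreasing vectors in $\{0,\dots,m\}^m$. So we stop within $4^m$ steps, and we pad the sequence with bids of $1$.

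Let $(\alpha,\beta]$ be an interval with counter $m$. Then $v_{(m)}\ge e^\beta$ and $\beta-\alpha\ge\ln h/(4K)^m$. By (c) and Markov's inequality, with probability at least $1-1/K$ no sale exceeds $e^\alpha$. In that event, $\mathrm{Rev}\le4^me^\alpha$. ∎

**COROLLARY 4.1.** *If $K\ge2$ and $1\le m\le\ln\ln h/(2\ln(4K))$, then for every auction there is a sequence on which, with probability at least $1-1/K$,*

$$\mathrm{Rev}\le\sqrt{\ln h}\;e^{-\sqrt{\ln h}}\,\mathcal F^{(m)}.$$

### 4.2 Price List Auction

Call the powers of two in $[1,h]$ *levels*. Let $g\ge1$ be the least integer such that there are at most $2^g$ levels, so that $g$ is about $\log_2\log_2h$. Suppose that a list of prices is chosen before each bid. We say that a bid $v\ge p$ *hits* the level $p$ if its list contains a price in $[p,v]$, and that it *misses* $p$ otherwise.

**LEMMA 4.1.** *For every integer $H\ge2g$, there is a deterministic online rule for choosing lists of at most $3g+1$ prices with the following property. Every level $p$ with at least $4H$ bids at or above it is hit at least $H$ times.*

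*Proof.* Let $\eta=g/H\le1/2$. Give each level the weight $(1+\eta)^{\text{misses}}(1-\eta)^{\text{hits}}$ until it has been hit $H$ times, and weight $0$ from then on. Every positive weight is at least $(1-\eta)^H\ge4^{-g}$. Let $w(x)$ be the total weight of the levels that are at most $x$. For each integer $j\in[-2g,g]$, put on the list the lowest level $x$ with $w(x)\ge2^j$, if there is one.

We show by induction that the total weight never exceeds $2^g$. A bid $v$ changes only the weights of levels at most $v$, so we may assume $w(v)>0$. Then $j=\lfloor\log_2w(v)\rfloor$ lies in $[-2g,g]$. The corresponding listed price $x$ satisfies $x\le v$ and $w(x)>w(v)/2$. Every level up to $x$ is hit. The total weight therefore changes by at most

$$-\eta\,w(x)+\eta\,(w(v)-w(x))<0.$$

A level with at least $4H$ bids at or above it and fewer than $H$ hits would have weight greater than $(1+\eta)^{3H}4^{-g}\ge2^g$. This is impossible. ∎

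The lists produce many sales at a high price whenever enough bidders would pay it. If no such price exists, truncating the bids makes the revenue of the phantom bids auction concentrate.

**THEOREM 4.2.** *There is an absolute constant $C_2$ such that the following holds for all $h\ge16$ and $\epsilon,\delta\in(0,1/2]$. If $m\ge C_2\,\epsilon^{-4}\ln(1/\delta)\ln\ln h$, then some auction, depending on $h$, $\epsilon$ and $\delta$, satisfies*

$$\Pr\big[\mathrm{Rev}(\bar v)\ge(1-\epsilon)\mathcal F^{(m)}(\bar v)\big]\ge1-\delta$$

*for every sequence $\bar v$ in $[1,h]$.*

*Proof.* After rescaling $\epsilon$, it suffices to obtain the fraction $1-4\epsilon$ for $\epsilon\le1/8$. Put

$$T=\lceil4\epsilon^{-2}\ln(1/\delta)\rceil,\qquad H=\lceil4T(3g+1)/\epsilon\rceil,\qquad m_0=4H.$$

If $C_2$ is large enough, then

$$\epsilon m\ge m_0+L+C^2/\epsilon.\tag{5}$$

Let $u_i$ be the $m_0$th highest of $v_1,\dots,v_{i-1}$, or $1$ if $i\le m_0$. Define truncated bids $v_i'=\min\{v_i,u_i\}$. For each bidder $i$, the auction uses fresh coins to take one of two options.

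* With probability $\epsilon$, offer a uniformly random price from the list of Lemma 4.1, computed from the true bids. If the list is empty, offer $\infty$.
* Otherwise, offer the price that $P_{\epsilon/C}$ would offer after the bids $v'_1,\dots,v'_{i-1}$.

This auction is bid-independent, and for a fixed sequence its prices are independent random variables. Write $F=\mathcal F^{(m)}(\bar v)$. We may assume $n\ge m$.

*Case 1: $v_{(m_0)}\ge F/T$.* Let $p$ be the highest level that is at most $v_{(m_0)}$, so that $p\ge F/(2T)$. By Lemma 4.1, there are $H$ bidders each of whom buys at a price of at least $p$ with probability at least $\epsilon/(3g+1)$. The expected number of such sales is at least $4T$. By the Chernoff bound, at least $2T$ of them occur, except with probability at most $e^{-T/2}\le\delta$. These sales earn at least $F$.

*Case 2: $v_{(m_0)}<F/T$.* Let $Y_i=s_i$ if bidder $i$ receives the second option and $s_i\le v'_i$, and let $Y_i=0$ otherwise. The $Y_i$ are independent, lie in $[0,F/T]$, and sum to at most $\mathrm{Rev}$.

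Write $F=kp$ with $p=v_{(k)}$ and $k\ge m$. Once $m_0$ bids of at least $p$ have arrived, every later $u_i$ is at least $p$. So at least $k-m_0$ truncated bids are at least $p$. By Theorem 3.3 and (5), the mean $\mu$ of $\sum_iY_i$ satisfies

$$\mu\ge(1-\epsilon)\,p\big((1-\epsilon)(k-m_0-L)-C^2/\epsilon\big)\ge(1-3\epsilon)F\ge F/2.$$

The Chernoff bound now gives

$$\Pr\Big[\sum_iY_i<(1-\epsilon)\mu\Big]\le\exp\Big(-\frac{\epsilon^2\mu T}{2F}\Big)\le e^{-\epsilon^2T/4}\le\delta.$$

Since $(1-\epsilon)\mu\ge(1-4\epsilon)F$, the proof is complete. ∎

By Corollary 4.1 and Theorem 4.2, for any fixed revenue fraction and any fixed success probability in $(0,1)$, the number of winners needed is $\Theta(\log\log h)$ as $h\to\infty$.

## 5 Future Work

The simple bootstrapping auction and the price lists are easy to compute. The phantom bids auction is defined through an expectation over a Poisson process, and we have not analyzed its running time. A direct sampling rule with the same guarantee would be useful. Theorem 4.2 has the optimal dependence on $h$, but we do not expect its dependence on $\epsilon$ to be optimal.

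Our lower bounds rely on precise control of the arrival order, and a uniformly random order removes the dependence on $h$ altogether [12]. It would be interesting to know how little randomness in the order suffices. We also do not know whether the same two thresholds govern online auctions for several goods.
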